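# Iterative Sampling without Mixing: Optimal Complexity of Sinkhorn Distributionally Robust Optimization under Wasserstein Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling methods for Sinkhorn distributionally robust optimization (DRO) produce a robust decision together with samples from its worst-case distribution. Their guarantees rest on a log-Sobolev inequality, whose constant can be exponentially small for nonconcave losses. We show that fast mixing is unnecessary. Starting from a decision at which sampling is easy, it suffices that the worst-case distributions be $A$-Lipschitz in the decision for the Wasserstein distance $\mathcal W_p$, with some $p>1$. For $p\in(1,2]$ and $q=p/(p-1)$, a finite-particle algorithm finds a $\varrho$-stationary point with $\widetilde{\mathcal O}(A^q\varrho^{-2-q})$ loss queries, independently of the number of data points. We prove that both exponents are optimal among randomized algorithms. In particular, the complexity for $p=2$ is $\widetilde\Theta(A^2\varrho^{-4})$, although this class contains problems whose gradient takes exponentially many queries to estimate at a fixed decision. The threshold is sharp: the condition with $p=1$ always holds, and under it the problem is exponentially hard.

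## 1 Introduction

Distributionally robust optimization protects a decision against perturbations of the data distribution. When perturbations are priced by the Wasserstein distance, gradient methods are usually analyzed under the condition that the adversary's problem is strongly concave [26]. Sinkhorn DRO [29] adds an entropic term to the transport cost. The adversary's best response then becomes a mixture of Gibbs distributions, one for each data point.

Dual methods for this model use nested Monte Carlo estimators, with constants exponential in the range of the loss [14, 29]. Wang [28] instead treats it as a bilevel program whose lower-level problems are sampling tasks. For $n$ data points, that paper proves complexity $\widetilde{\mathcal O}(\varrho^{-6})$ for a double-loop Langevin method and $\mathcal O(n\varrho^{-6})$ for a single-loop method with infinitely many particles. It asks for a finite-particle analysis and for the optimal rate, with $\varrho^{-4}$ as the benchmark.

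Both results assume a log-Sobolev inequality (LSI) for every lower-level distribution. This inequality makes each lower-level problem easy to solve from scratch. It also makes the solution move continuously with the decision. The first property fails whenever the loss separates two modes by a high barrier, but the second may survive. This leads to our question.

> *Can the robust decision and its worst-case samples be computed efficiently when the worst-case distribution is stable in the decision but the sampler does not mix? If so, how much stability is needed, and at what cost?*

Our contributions are as follows.

**Stability in Place of Mixing.** We assume that the lower-level distributions are $A$-Lipschitz in the decision for $\mathcal W_p$. For $p>1$, a particle can be carried between decisions at polynomial cost (Theorem 3.2). Moreover, the average loss gradient along one typical trajectory converges to the exact hypergradient at a polynomial rate, even if the trajectory never leaves its mode (Theorem 3.3).

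**Checkpointed Sampling Algorithm.** We reuse finitely many particles throughout the optimization. A binary checkpoint schedule prevents the decisions from overfitting them. The algorithm needs $\widetilde{\mathcal O}(A^q\varrho^{-2-q})$ queries (Theorem 4.3).

**Matching Lower Bounds.** No randomized algorithm improves either exponent, and for $p=1$ none has polynomial complexity (Theorem 5.1). Solving the lower-level problem afresh at the current decision can cost exponentially many queries even for $p=2$ (Proposition 5.2).

| Stability | Status of the assumption | Query complexity |
|---|---|---|
| $p=1$ | always holds | exponential |
| $1<p<2$ | weaker than $p=2$ | $\widetilde\Theta(A^q\varrho^{-2-q})$ |
| $p=2$ | implied by LSI | $\widetilde\Theta(A^2\varrho^{-4})$ |

### 1.1 Related Literature

Besides [28], the closest work is that of Guo, Tao and Chen [12]. They bound the error of annealed Langevin sampling by the $\mathcal W_2$ action of a prescribed curve, without isoperimetry; see also [22]. Theorem 3.2 is a discrete version of their argument, in the style of shifted composition [1], extended to $p<2$. For $p=2$, rerunning such a sampler for every stochastic gradient already gives some polynomial bound. The optimal exponents, the threshold at $p=1$ and the reuse of particles along an adaptive path are, to our knowledge, new.

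**Optimization through Sampling.** Xu and Zhu [30] obtain the rate $\widetilde{\mathcal O}(\varrho^{-6})$ for Sinkhorn DRO under LSI. Persistent chains [27] have been analyzed under ergodicity conditions [6] and, at the level of distributions, under LSI [20]. Weighted particle methods are developed in [3, 5]. Lipschitz dependence of a distribution on a decision in $\mathcal W_1$ is the standard assumption of performative prediction [23].

**Nonconvex Sampling.** We use the proximal sampler [4, 17], implemented by rejection as in [19]. For $p=2$, Theorem 3.3 reflects the link between asymptotic variance, the $H^{-1}$ norm [15] and the $\mathcal W_2$ metric [24]. Hiding a mode is a standard way to prove sampling lower bounds [10]. Recent lower bounds under LSI appear in [31].

**Estimation Tools.** We use multilevel Monte Carlo [11], applied to Markovian gradients in [7], and the multivariate median of [13, 21]. Our control of adaptivity combines a description-length argument [8] with the binary schedule of continual counting [9].

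### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Total variation is $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. The letters $c,C$ denote positive universal constants, and $1/p+1/q=1$.

The notation $\widetilde{\mathcal O}$ keeps the powers of $A$ and $\varrho$. It hides a polynomial of degree $\mathcal O(q)$ in $\log(A/\varrho)$, the dimensions, and the constants $G,L,\Delta,\beta^{\pm1}$ defined below. In our lower bounds for fixed $p>1$, all these quantities are polylogarithmic in $A/\varrho$.

### 1.3 Organization

Section 2 states the model. Section 3 studies a single particle, and Section 4 gives the optimization algorithm. Section 5 contains the lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Setup of Sinkhorn DRO

Let $f_\theta(z)$ be a loss with $\theta\in\mathbb R^{d_\theta}$ and $z\in\mathbb R^d$, and let $x^{(1)},\dots,x^{(n)}$ be the data. Fix a penalty $\lambda>0$ and an entropic parameter $\epsilon>0$. Put $\beta=\lambda\epsilon$ and $\gamma_i=\mathcal N(x^{(i)},\epsilon I_d)$. By strong duality [29], penalized Sinkhorn DRO with quadratic cost is, up to an additive constant,

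$$\min_\theta\ F(\theta)=\frac1n\sum_{i=1}^nF_i(\theta),\qquad F_i(\theta)=\beta\log\mathbb E_{\gamma_i}\big[e^{f_\theta/\beta}\big].\tag{1}$$

The worst-case distribution is $\frac1n\sum_i\mu^i_\theta$, where

$$\mu_\theta^i=e^{(f_\theta-F_i(\theta))/\beta}\gamma_i,\qquad \nabla F_i(\theta)=\mathbb E_{\mu^i_\theta}[\nabla_\theta f_\theta].$$

Thus $\nabla F$ is the hypergradient used in [28]. A random point $\widehat\theta$ is *$\varrho$-stationary* if $\mathbb E\|\nabla F(\widehat\theta)\|^2\le\varrho^2$. A *query* at $(\theta,z)$ returns $f_\theta(z)$ and $\nabla_\theta f_\theta(z)$. Our lower bounds also allow it to return $\nabla_zf_\theta(z)$.

**Assumption 2.1.** For known $G,L,\Delta\ge1$:

(I) The loss is $G$-Lipschitz in $(\theta,z)$, and $\nabla_\theta f_\theta(z)$ is $L$-Lipschitz in $\theta$.

(II) $F(\theta_0)-\inf F\le\Delta$.

(III) Samples from each $\mu^i_{\theta_0}$ are available at unit cost.

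Part (III) holds whenever $f_{\theta_0}$ is constant in $z$, as for a network whose last layer starts at zero. By (I), every bounded measurable $\varphi$ satisfies

$$\nabla_\theta\,\mathbb E_{\mu_\theta^i}[\varphi]=\beta^{-1}\mathrm{Cov}_{\mu_\theta^i}(\nabla_\theta f_\theta,\varphi).\tag{2}$$

In particular, $F$ is $G$-Lipschitz and $L_F$-smooth with $L_F=L+G^2/\beta$.

**Definition 2.2 (Wasserstein Stability).** The problem is *$(p,A)$-stable* if

$$\mathcal W_p(\mu_\theta^i,\mu_{\theta'}^i)\le A\|\theta-\theta'\|\qquad\text{for all }i,\theta,\theta'.$$

**Proposition 2.3 (Sufficient Conditions of Stability).** Let Assumption 2.1(I) hold.

(I) The problem is always $(1,A)$-stable with $A=(G/\beta)\sqrt{2\epsilon d+G^2/\lambda^2}$.

(II) If every $\mu_\theta^i$ satisfies LSI with constant $\alpha$, the problem is $(2,A)$-stable with $A=G/(\beta\sqrt\alpha)$.

**Remark 2.4 (Comparison with LSI).** Take $d=1$, one data point at the origin, $\lambda=\epsilon=1$, and $f_\theta(z)=b(\theta)\min\{|z|,1\}$, where $b$ is $1$-Lipschitz with range $[0,M]$. The two modes always have equal mass, and the law of $|z|$ is $1$-strongly log-concave. The problem is therefore $(2,1)$-stable, while its LSI constant is $e^{-\Omega(M)}$. Stability allows high barriers. It excludes rapid transfer of mass across them.

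## 3 Annealed Sampling Algorithm

In Sections 3 and 4, Assumption 2.1 holds and the problem is $(p,A)$-stable with known $p\in(1,2]$ and $A\ge1$. Set

$$r=\frac{\beta}{G\sqrt d},\qquad \kappa=\max\{1,A/r\}.$$

The proximal kernel $P_{\theta,i}$ moves a point $z$ in two steps. It draws $y\sim\mathcal N(z,r^2I_d)$, and then draws the new point from the law proportional to $e^{-\|u-y\|^2/(2r^2)}\mu_\theta^i(\mathrm du)$.

> **Algorithm 1: Annealed Proximal Sampler**
>
> **Require:** particle $z_0$, index $i$, decisions $\theta,\theta'$, number of steps $S$.
>
> 1. For $t=1,\dots,S$, draw $z_t\sim P_{\theta+t(\theta'-\theta)/S,\,i}(z_{t-1},\cdot)$.
>
> **Output** $z_S$.

### 3.1 Convergence Analysis of Algorithm 1

The proofs for this section are in Appendix B.

**Lemma 3.1 (Cost of One Step).** The kernel $P_{\theta,i}$ can be simulated exactly with at most $1+e^3$ expected queries.

**Theorem 3.2 (Complexity of Algorithm 1).** Let $z_0\sim\mu_\theta^i$ and $\xi\in(0,1)$. If

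$$S\ge(\kappa\|\theta-\theta'\|)^q(2/\xi)^{2(q-1)},$$

then $\mathrm{TV}(\mathrm{Law}(z_S),\mu^i_{\theta'})\le\xi$.

### 3.2 Hypergradient Estimation without Mixing

Running Algorithm 1 with $\xi\approx\varrho$ for every particle would be too expensive. The next theorem lets us work with constant $\xi$. For a chain $X_1,\dots,X_t$ with kernel $P_{\theta,i}$, define

$$\bar g_t=\frac1t\sum_{j=1}^t\nabla_\theta f_\theta(X_j).$$

**Theorem 3.3 (Self-Averaging).** If $X_1\sim\mu_\theta^i$, then for every $t\ge1$,

$$\mathbb E\|\bar g_t-\nabla F_i(\theta)\|\le Bt^{-1/q},\qquad B=2\sqrt{d_\theta}\,(2G+8\beta+L_F)\,\kappa.$$

The reason is visible in (2). If two modes have different mean gradients, then a small change of $\theta$ transfers mass between them. Stability limits this transfer when the chain cannot cross between the modes. Hence most modes have nearly the correct mean gradient.

## 4 Checkpointed Iterative Sampling Algorithm

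Carrying new particles from $\theta_0$ at every iteration would cost an extra factor $\varrho^{-2}$. Reusing particles avoids this cost. However, the decisions then depend on the particles, and Theorem 3.2 applies only to a path fixed in advance.

We therefore arrange that each particle is a function of only logarithmically many decisions. For $k\ge1$, let $k^-$ be $k$ with its lowest nonzero binary digit erased. The particles of iteration $k$ are obtained from those stored at iteration $k^-$, by annealing along the segment from $\theta_{k^-}$ to $\theta_k$.

**Parameters.** Let $\varrho\le1/2$, and set

$$\eta=\frac{\varrho}{4L_F},\quad \omega=\frac{\varrho^2}{64GL_F},\quad K=\Big\lceil\frac{64L_F\Delta}{\varrho^2}\Big\rceil,\quad D=2\eta K,\quad H=\lceil\log_2(K+1)\rceil.$$

The decisions lie on the grid $\theta_0+(2\omega/\sqrt{d_\theta})\mathbb Z^{d_\theta}$. Let $\Theta$ be the set of grid points within distance $D$ of $\theta_0$. Put

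$$\delta=\frac{\varrho^2}{16G^2},\qquad \Lambda=\log\frac{2(K+1)|\Theta|}{\delta},\qquad e_j=300B\,2^{-j/q}.$$

Let $J$ be the least integer with $e_J\le\varrho/12$. For a sufficiently large $C$, set

$$N=\Big\lceil\frac{CG^2\Lambda}{\varrho^2}\Big\rceil,\qquad N_j=\Big\lceil\frac{C(J+1)\Lambda e_j^2}{\varrho^2}\Big\rceil,$$

$$m=\Big\lceil CH\Lambda+C\log\Big(N\sum_{j=0}^JN_j\Big)\Big\rceil,\qquad S_k=\big\lceil(2\kappa\eta(k-k^-))^q(40H)^{2(q-1)}\big\rceil.$$

**Median estimator.** The algorithm keeps $N$ groups of $m$ particles, and group $l$ is attached to a data index $i_l$. At iteration $k$, a call to $\mathrm{Med}_j(l)$ runs a chain with kernel $P_{\theta_k,i_l}$ from a copy of each particle in group $l$, using fresh randomness. This gives $m$ averages $\bar g_{2^j}$. Among balls centered at one of these averages and containing more than half of them, the call returns the center of a smallest one. We set $\mathrm{Med}_{-1}=0$.

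> **Algorithm 2: Checkpointed Iterative Sampling**
>
> 1. Draw $i_1,\dots,i_N$ independently and uniformly from $[n]$. For each $l$, draw $m$ independent particles from $\mu^{i_l}_{\theta_0}$.
> 2. For $k=0,\dots,K$, perform Steps 3–6.
> 3. If $k\ge1$, apply Algorithm 1 independently to a copy of each particle of iteration $k^-$, from $\theta_{k^-}$ to $\theta_k$, with $S_k$ steps. Store the results as the particles of iteration $k$.
> 4. With independent uniform indices $l_{j,s}\in[N]$, compute
> $$v_k=\sum_{j=0}^J\frac1{N_j}\sum_{s=1}^{N_j}\big[\mathrm{Med}_j(l_{j,s})-\mathrm{Med}_{j-1}(l_{j,s})\big].$$
> 5. If $\|v_k\|\le\varrho/2$ or $k=K$, stop and **output** $\widehat\theta=\theta_k$.
> 6. Let $\theta_{k+1}$ be a grid point nearest to $\theta_k-\eta v_k/\|v_k\|$.

Rounding moves a point by at most $\omega\le\eta$. Hence each step has length at most $2\eta$, and all iterates lie in $\Theta$. Only the particles of iterations $k,k^-,(k^-)^-,\dots,0$ need to be kept.

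### 4.1 Convergence Analysis of Algorithm 2

Call $z$ *good for $(\theta,i,j)$* if the chain with kernel $P_{\theta,i}$ and $X_1=z$ satisfies

$$\Pr\big(\|\bar g_{2^j}-\nabla F_i(\theta)\|>e_j/3\big)\le1/10.$$

Call iteration $k$ *sound* if, for all $l\in[N]$ and $0\le j\le J$, at least $0.7m$ particles of group $l$ are good for $(\theta_k,i_l,j)$. The following results are proved in Appendix C.

**Lemma 4.1 (Reuse of Particles).** With probability at least $1-\delta$, every executed iteration is sound.

**Lemma 4.2 (Hypergradient Error).** With probability at least $1-4\delta$, every executed iteration satisfies $\|v_k-\nabla F(\theta_k)\|\le\varrho/4$.

**Theorem 4.3 (Complexity of Algorithm 2).** Algorithm 2 returns a $\varrho$-stationary point. Its expected number of queries is at most

$$\Pi^q\,A^q\,\varrho^{-2-q},$$

where $\Pi$ is a universal polynomial in $d,d_\theta,G,L,\Delta,\beta,1/\beta$ and $\log(A/\varrho)$. Given $\widehat\theta$, a sample within total variation $\xi$ of its worst-case distribution costs at most $\Pi^q(A/\varrho)^q\xi^{-2(q-1)}$ further expected queries.

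For $p=2$, the decision and a $\varrho$-accurate worst-case sample together cost $\widetilde{\mathcal O}(A^2\varrho^{-4})$ queries. Each particle makes $\widetilde{\mathcal O}(A^2)$ moves per iteration, averaged over the $K$ iterations, so the method is single-loop in an amortized sense.

**Remark 4.4 (Comparison with [28]).** The guarantee for $\widehat\theta$ tolerates initial samples with total variation error $1/20$, which Langevin dynamics supplies under the assumptions of [28]. Proposition 2.3(II) then gives the rate $\varrho^{-4}$ with finitely many particles and no dependence on $n$. Under LSI, this rate can also be reached by restarting a high-accuracy sampler [4]. Proposition 5.2 shows that this route is unavailable under stability alone.

## 5 Lower Bounds

The algorithms below may be randomized and adaptive, and they know the data and all constants. Proofs are in Appendix D.

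**Theorem 5.1 (Optimality).** Let $d\ge2$, $\varrho\le1/100$ and $\ell=d+\log(1/\varrho)$. There is a finite family of problems in dimension $d$ that satisfy Assumption 2.1, with $f_{\theta_0}$ constant and

$$\lambda=\epsilon=d_\theta=1,\qquad n=\lceil\varrho^{-2}\rceil,\qquad \Delta=50,\qquad G,L\le C\ell^C,$$

such that:

(I) Every member is $(p,\,C\ell^{5/2}\varrho\,2^{d/q})$-stable for every $p\in[1,2]$.

(II) An algorithm that returns a $\varrho$-stationary point on every member makes at least $c\,2^d\varrho^{-2}$ expected queries on some member.

To compare this with Theorem 4.3, fix $p>1$ and let $A\ge1$, with $A/\varrho$ large. Put $\ell_0=(2q+1)\log(A/\varrho)$ and choose

$$d=\Big\lfloor q\log_2\frac{A}{C\ell_0^{5/2}\varrho}\Big\rfloor.$$

Then $\ell\le\ell_0$, so the family is $(p,A)$-stable. The lower bound becomes

$$c\,(C\ell_0^{5/2})^{-q}\,A^q\varrho^{-2-q},$$

which matches Theorem 4.3 up to logarithmic factors. For $p=1$ and $\varrho=1/100$, the parameters $A,G,L$ are polynomial in $d$, yet $c\,2^d$ queries are necessary.

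The next result concerns inner loops that query the loss only at the current decision, as in the double-loop methods of [28, 30].

**Proposition 5.2 (Failure of Restarts).** For every $d\ge2$, there is a family of $(2,A)$-stable problems that satisfy Assumption 2.1, with $n=d_\theta=\lambda=\epsilon=1$ and $A,G,L,\Delta\le Cd^C$, for which the following holds. Any procedure that queries only at $\theta=3$, and estimates $F'(3)$ within $1/2$ with probability $2/3$ on every member, needs $2^d/3$ queries in the worst case.

## 6 Conclusion

Sinkhorn DRO can be solved in polynomial time without fast mixing, provided its worst-case distributions are Lipschitz in $\mathcal W_p$ for some fixed $p>1$. For $p\le2$ we determined the optimal exponents of the accuracy and of the stability constant.

Several questions remain. We have not optimized the dependence on $d$ and $d_\theta$. For $p>2$, the upper bound for $p=2$ applies, but we do not know whether it is optimal. Our lower bound also does not concern the smaller class with a fixed LSI constant. Finally, it is open whether the same rate is possible without checkpoints.

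## Appendix A. Proofs of Technical Results in Section 2

**Proof of Proposition 2.3.** (I) Let $V=\mathbb E_{\mu_\theta^i}\|z-x^{(i)}\|^2$. Integration by parts gives

$$V=\epsilon d+\lambda^{-1}\mathbb E\langle\nabla_zf_\theta,z-x^{(i)}\rangle\le\epsilon d+G\sqrt V/\lambda.$$

Hence $V\le2\epsilon d+G^2/\lambda^2$. For a bounded $1$-Lipschitz $\varphi$, the right side of (2) has norm at most $G\sqrt V/\beta$. The claim follows by Kantorovich duality.

(II) Put $u=(f_{\theta'}-f_\theta)/\beta$ and $\nu_t\propto e^{tu}\mu_\theta^i$. Then

$$\mathrm{KL}(\mu^i_{\theta'}\|\mu^i_\theta)=\int_0^1t\,\mathrm{Var}_{\nu_t}(u)\,\mathrm dt\le\frac{G^2\|\theta-\theta'\|^2}{2\beta^2}.$$

LSI implies Talagrand's inequality $\mathcal W_2^2\le(2/\alpha)\mathrm{KL}$ [18], which gives the claim. ∎

## Appendix B. Proofs of Technical Results in Section 3

Since $\min\{1,t^2\}\le t^p$ for $t\ge0$, an optimal $\mathcal W_p$ coupling $(X,X')$ of $\mu_\theta^i$ and $\mu_{\theta'}^i$ satisfies

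$$\mathbb E\min\{1,\|X-X'\|^2/r^2\}\le(\kappa\|\theta-\theta'\|)^p.\tag{3}$$

This is the only consequence of stability that the upper bound uses.

**Proof of Lemma 3.1.** Given $y$, the target is proportional to $e^{f_\theta/\beta}\mathcal N(a,s^2I_d)$, where

$$s^{-2}=r^{-2}+\epsilon^{-1},\qquad a=s^2(y/r^2+x^{(i)}/\epsilon).$$

Let $u(w)=(f_\theta(a+sw)-f_\theta(a))/\beta$. Since $s\le r$,

$$|u(w)|\le\|w\|/\sqrt d\le1+\|w\|^2/(4d).$$

Propose $w\sim\mathcal N(0,(1-\frac1{2d})^{-1}I_d)$, and accept with probability $\exp(u(w)-1-\|w\|^2/(4d))$. An accepted $w$ has density proportional to $e^{u(w)-\|w\|^2/2}$, so $a+sw$ has the required law. As $\mathbb E\|w\|^2\le2d$, Jensen's inequality bounds the acceptance probability below by $e^{-3}$. ∎

**Proof of Theorem 3.2.** Let $\mu_t$ and $P_t$ be the target and kernel at step $t$, with $\mu_0=\mu_\theta^i$. The kernel $P_t$ preserves $\mu_t$. By data processing,

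$$\mathrm{KL}\big(P_t(x',\cdot)\,\|\,P_t(x,\cdot)\big)\le\|x-x'\|^2/(2r^2).\tag{4}$$

Let $\Gamma_t(x,\cdot)$ be the conditional law of an optimal coupling from $\mu_{t-1}$ to $\mu_t$. We define three processes. Each starts from $X_0\sim\mu_0$ and, at step $t$, first draws $X'_{t-1}\sim\Gamma_t(X_{t-1},\cdot)$.

- The *real* process then draws $X_t\sim P_t(X_{t-1},\cdot)$. Its endpoint has the law of $z_S$.
- The *ideal* process draws $X_t\sim P_t(X'_{t-1},\cdot)$. Here $X_t\sim\mu_t$ for every $t$.
- The *hybrid* process follows the ideal rule while all displacements $\|X_j-X_j'\|$ drawn so far are at most $r$. Afterwards it follows the real rule.

By (3), the ideal process satisfies

$$V:=\sum_{t=0}^{S-1}\mathbb E\min\{1,\|X_t-X_t'\|^2/r^2\}\le(\kappa\|\theta-\theta'\|)^pS^{1-p}\le\xi^2/4.$$

The ideal and hybrid processes can be coupled to agree until a displacement exceeds $r$. Their total variation distance is therefore at most $V$.

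By the chain rule and (4), the divergence of the hybrid process from the real process is at most $V/2$. Indeed, only steps before the first large displacement contribute, and on those steps the hybrid agrees with the ideal process. Pinsker's inequality now bounds the total error by $V+\sqrt V/2\le\xi$. ∎

**Proof of Theorem 3.3.** Write $\mu=\mu_\theta^i$ and $P=P_{\theta,i}$, and let $\langle\cdot,\cdot\rangle_\mu$ be the inner product of $L^2(\mu)$. Let $X\sim\mu$, and let $Y$ have the conditional density $k(X,\cdot)$ of $\mathcal N(X,r^2I_d)$.

For a function $\phi$, put $\psi(y)=\mathbb E[\phi(X)\mid Y=y]$. Then $P\phi(x)=\int\psi(y)k(x,y)\,\mathrm dy$. Thus $P$ is self-adjoint with $0\preceq P\preceq I$, and

$$\mathcal E(\phi):=\langle\phi,(I-P)\phi\rangle_\mu=\mathbb E(\phi(X)-\psi(Y))^2.\tag{5}$$

Fix a unit vector $v$ and let $s=v^\top(\nabla_\theta f_\theta-\nabla F_i(\theta))$. For any function $u$, write $\bar u=\frac1t\sum_ju(X_j)$.

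*Step 1: a slowly varying test function.* Define

$$\phi(x)=\frac1t\sum_{j=1}^t\mathbb E[\operatorname{sign}(\bar s)\mid X_j=x].$$

Then $|\phi|\le1$, and $\langle u,\phi\rangle_\mu=\mathbb E[\operatorname{sign}(\bar s)\,\bar u]$ for every $u\in L^2(\mu)$. Taking $u=(I-P)\phi$ and using $0\preceq P\preceq I$, we obtain

$$\mathcal E(\phi)^2\le\mathbb E\bar u^2\le\frac2t\sum_{j=0}^{t-1}\langle u,P^ju\rangle_\mu=\frac2t\langle(I-P)\phi,(I-P^t)\phi\rangle_\mu\le\frac2t\mathcal E(\phi).$$

Hence $\mathcal E(\phi)\le2/t$. Taking $u=s$ and using $\|s\|_{L^2(\mu)}\le G$ gives

$$\mathbb E|\bar s|=\langle s,\phi\rangle_\mu\le G\sqrt{2/t}+\langle s,P\phi\rangle_\mu.\tag{6}$$

*Step 2: its mean changes little with the decision.* Let $h=t^{-1/p}/\kappa$ and $\mu'=\mu^i_{\theta+hv}$. Couple $X\sim\mu$ and $X'\sim\mu'$ as in (3), and abbreviate $k=k(X,y)$ and $k'=k(X',y)$. Then

$$\mathbb E\int(\sqrt{k'}-\sqrt k)^2\,\mathrm dy=2\,\mathbb E\big[1-e^{-\|X-X'\|^2/(8r^2)}\big]\le2/t.$$

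Since $k$ and $k'$ both integrate to one,

$$\mathbb E_{\mu'}[P\phi]-\mathbb E_\mu[P\phi]=\mathbb E\int(\psi(y)-\phi(X))\Big[(\sqrt{k'}-\sqrt k)^2+2\sqrt k(\sqrt{k'}-\sqrt k)\Big]\mathrm dy.$$

The first term is at most $4/t$, because $|\psi-\phi|\le2$. By Cauchy–Schwarz and (5), the second is at most $2\sqrt{\mathcal E(\phi)}\sqrt{2/t}\le4/t$.

*Step 3: differentiation.* Keep $P\phi$ fixed and let $\Psi(a)=\beta\,\mathbb E_{\mu^i_{\theta+av}}[P\phi]$. By (2),

$$\Psi'(a)=\mathrm{Cov}_{\mu^i_{\theta+av}}(v^\top\nabla_\theta f_{\theta+av},P\phi).$$

As $a$ varies, the change of the first argument moves this covariance at rate at most $L$. The change of measure moves it at a rate equal to a third central moment divided by $\beta$, which is at most $2G^2/\beta$. Thus $\Psi'$ is $2L_F$-Lipschitz, and Step 2 gives

$$\langle s,P\phi\rangle_\mu=\Psi'(0)\le\frac{\Psi(h)-\Psi(0)}h+L_Fh\le8\beta\kappa t^{-1/q}+L_Ft^{-1/p}.$$

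Since $1/p\ge1/2\ge1/q$, inequality (6) yields $\mathbb E|\bar s|\le(2G+8\beta+L_F)\kappa t^{-1/q}$ for every $v$. Finally, for a standard Gaussian $\zeta\in\mathbb R^{d_\theta}$, we have $\|w\|=\sqrt{\pi/2}\,\mathbb E|\zeta^\top w|$ and $\mathbb E\|\zeta\|\le\sqrt{d_\theta}$. Apply this to $w=\bar g_t-\nabla F_i(\theta)$. ∎

## Appendix C. Proofs of Technical Results in Section 4

We use the vector Hoeffding inequality [25, Theorem 3.5]. If $\xi_s$ are independent centered Euclidean vectors with $\|\xi_s\|\le c_s$, then

$$\Pr\Big(\Big\|\sum_s\xi_s\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_sc_s^2}\Big).\tag{7}$$

**Proof of Lemma 4.1.** By Theorem 3.3 and Markov's inequality, a stationary chain of length $2^j$ has error above $e_j/3$ with probability at most $1/100$. Hence the good points for $(\theta,i,j)$ have $\mu_\theta^i$-measure at least $0.9$.

Condition on $i_1,\dots,i_N$. Draw in advance an independent random seed for each particle and each iteration, including the initialization. Fix $k\le K$. Repeatedly erasing binary digits gives a chain $0=k_0<\dots<k_h=k$ with $h\le H$. A particle of iteration $k$ is a fixed function of its own seeds and of the tuple $(\theta_{k_1},\dots,\theta_{k_h})$.

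Replace this tuple by any deterministic tuple in $\Theta^h$ whose consecutive points, starting from $\theta_0$, are at distance at most $2\eta(k_a-k_{a-1})$. The $m$ resulting particles in a group are independent. By Theorem 3.2, each segment contributes total variation error at most $1/(20H)$. Markov kernels do not increase this distance, so each particle is within $1/20$ of its target.

Even with a further error of $1/20$ at initialization, each particle is therefore good with probability at least $0.8$. By Hoeffding's inequality, fewer than $0.7m$ are good with probability at most $e^{-m/50}$.

A union bound over iterations, tuples, groups and levels gives failure probability at most

$$(K+1)|\Theta|^HN(J+1)e^{-m/50}\le\delta.$$

Outside this event the conclusion holds for every admissible tuple, including the one generated by the algorithm. ∎

**Proof of Lemma 4.2.** Let $F_N=\frac1N\sum_lF_{i_l}$. By (7) and a union bound, except with probability $\delta$,

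$$\|\nabla F_N(\theta)-\nabla F(\theta)\|\le\varrho/12\qquad\text{for all }\theta\in\Theta.\tag{8}$$

Condition on the history before Step 4 of a sound iteration $k$. In a call to $\mathrm{Med}_j(l)$, the $m$ averages are independent. The expected number of them within $e_j/3$ of $\nabla F_{i_l}(\theta_k)$ is at least $0.63m$. Thus more than half are that close, except with probability $e^{-m/30}$.

In that case the selected ball has radius at most $2e_j/3$ and contains one of these accurate averages. Consequently,

$$\|\mathrm{Med}_j(l)-\nabla F_{i_l}(\theta_k)\|\le e_j.\tag{9}$$

The probability that (9) fails in some call of some sound iteration is at most $2(K+1)(\sum_jN_j)e^{-m/30}\le\delta$.

For the analysis, replace each output that violates (9) by $\nabla F_{i_l}(\theta_k)$, and let $\widetilde v_k$ be the resulting estimator. Its conditional mean telescopes to the mean at level $J$. It is therefore within $e_J\le\varrho/12$ of $\nabla F_N(\theta_k)$.

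The differences in $\widetilde v_k$ are conditionally independent. Those at level $j\ge1$ have norm at most $e_j+e_{j-1}\le3e_j$, and those at level $0$ have norm at most $G\le e_0$. Hence (7) applies with

$$\sum_sc_s^2\le\sum_{j=0}^J\frac{36e_j^2}{N_j}\le\frac{36\varrho^2}{C\Lambda}.$$

So $\widetilde v_k$ is within $\varrho/12$ of its conditional mean, except with probability $\delta/(K+1)$. Combining this with (8), (9) and Lemma 4.1 proves the claim. ∎

**Proof of Theorem 4.3.** *Accuracy.* Work on the event of Lemma 4.2. If $\|v_k\|>\varrho/2$, then $\nabla F(\theta_k)^\top v_k/\|v_k\|\ge\varrho/4$. The update in Step 6 then lowers $F$ by at least

$$\frac{\eta\varrho}4-\frac{L_F\eta^2}2-G\omega=\frac{\varrho^2}{64L_F}.$$

Since $K+1$ such decreases would exceed $\Delta$, some $k\le K$ has $\|v_k\|\le\varrho/2$. Thus $\|\nabla F(\widehat\theta)\|\le3\varrho/4$ on this event, and

$$\mathbb E\|\nabla F(\widehat\theta)\|^2\le\tfrac9{16}\varrho^2+4\delta G^2\le\varrho^2.$$

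*Cost of Step 3.* At most $K2^{-a}$ indices $k\in[K]$ have $k-k^-=2^a$. Since $q\ge2$, this gives $\sum_k(k-k^-)^q\le2K^q$. The total number of kernel steps is at most

$$Nm\big[K+2(\kappa D)^q(40H)^{2(q-1)}\big].\tag{10}$$

*Cost of Step 4.* We have $e_j^2/\varrho^2\le2^{2(J-j)/q}\le2^{J-j}$ and $2^J\le2(3600B/\varrho)^q$. The total number of kernel steps and gradient queries is therefore at most

$$CKm\sum_{j=0}^J2^jN_j\le CKm(J+1)^2\Lambda\,(3600B/\varrho)^q.\tag{11}$$

Up to the polynomial factors allowed in $\Pi$, both $K$ and $N$ are at most $\varrho^{-2}$, $D$ is at most $\varrho^{-1}$, and $\kappa$ and $B$ are at most $A$. The quantities $m,H,J,\Lambda$ are polynomial in $q$, $d_\theta$ and logarithms of the parameters. Also $\varrho^{-2}\le(A/\varrho)^q$. Lemma 3.1, (10) and (11) now give the stated bound.

*Worst-case samples.* Draw $i$ uniformly and a fresh $z_0\sim\mu^i_{\theta_0}$. Run Algorithm 1 from $\theta_0$ to $\widehat\theta$, and apply Theorem 3.2 with $\|\widehat\theta-\theta_0\|\le D$. ∎

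## Appendix D. Proofs of Technical Results in Section 5

Throughout, $\lambda=\epsilon=1$, $\theta_0=0$, and $\gamma=\mathcal N(0,I_d)$. We begin with a variant of the comparison between Wasserstein and negative Sobolev norms [16, 24].

**Lemma D.1 (Speed Bound).** Let $\mu_\theta=\rho_\theta\gamma$, $\theta\in\mathbb R$, be probability measures. Suppose $\rho$ is smooth and bounded away from zero, and that $\rho$ and $\partial_\theta\rho$ are bounded. For $p\in[1,2]$, the distance $\mathcal W_p(\mu_a,\mu_b)$ is at most the integral over $\theta\in[a,b]$ of

$$\frac\pi2\,\big(\inf_z\rho_\theta(z)\big)^{-1/q}\,\big\|(\|z\|+\sqrt d)\,\partial_\theta\rho_\theta\big\|_{L^p(\gamma)}.\tag{12}$$

*Proof.* Let $T_t$ be the Ornstein–Uhlenbeck semigroup. Put $g=\partial_\theta\rho_\theta$, which has mean zero under $\gamma$, and $u=\int_0^\infty T_tg\,\mathrm dt$. The field $v=\nabla u/\rho_\theta$ solves $\partial_\theta\mu_\theta+\operatorname{div}(v\mu_\theta)=0$. For $p>1$, it follows that $\mathcal W_p(\mu_a,\mu_b)\le\int_a^b\|v\|_{L^p(\mu_\theta)}\mathrm d\theta$ [2, Theorem 8.3.1]. Moreover,

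$$\|v\|_{L^p(\mu_\theta)}\le(\inf\rho_\theta)^{-1/q}\|\nabla u\|_{L^p(\gamma)}.$$

For independent $X,\zeta\sim\gamma$ and $Y=e^{-t}X+\sqrt{1-e^{-2t}}\,\zeta$, Mehler's formula gives

$$\nabla T_tg(X)=\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\,\mathbb E[g(Y)\zeta\mid X].$$

Apply Jensen's inequality and $\mathbb E[\|\zeta\|^p\mid Y]\le(\|Y\|^2+d)^{p/2}$. The prefactor integrates to $\pi/2$. The case $p=1$ follows by letting $p\downarrow1$. ∎

**Hidden cells.** Choose a smooth $\psi_0:\mathbb R\to[0,1]$ that equals $1$ on $[\frac1{4d},d]$ and is supported in $[\frac1{8d},d+1]$, with $|\psi_0'|\le Cd$. For $s\in\{\pm1\}^d$ and a height $M\ge1$, define

$$\psi_s(z)=\prod_{j=1}^d\psi_0(s_jz_j),\qquad \chi_s=\frac{e^{M\psi_s}-1}{e^M-1}\in[0,1].$$

These functions have disjoint supports for different $s$. A standard normal variable lies in $[\frac1{4d},d]$ with probability at least $\frac12(1-0.4/d)$. Hence

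$$w:=\mathbb E_\gamma[\chi_s]\in[2^{-d-1},2^{-d}].$$

For $b\in[0,M]$, consider

$$\log\big(1+(e^b-1)\chi_s\big)=\log\big(1-a+ae^{M\psi_s}\big),\qquad a=\frac{e^b-1}{e^M-1}\in[0,1].\tag{13}$$

The left side shows that its first two derivatives in $b$ lie in $[0,1]$. The right side shows that its gradient in $z$ has norm at most $M\|\nabla\psi_s\|\le CMd^{3/2}$.

**Proof of Theorem 5.1.** *Step 1: construction.* In this proof, put $D=1/\varrho$ and $M=\log(2^{d+1}D^2)+8\le C\ell$. Choose the following functions of $\theta\in\mathbb R$.

- $b_0$ is smooth and nondecreasing. It equals $0$ for $\theta\le0$ and $M-4$ for $\theta\ge D$, and $|b_0'|,|b_0''|\le CM/D$.
- $\tau$ is smooth and vanishes for $\theta\le D$. Its derivative takes values in $[0,1]$, equals $1$ on $[D+1,D+3]$ and vanishes outside $[D,D+4]$. Also $|\tau''|\le C$.
- $U(0)=0$ and $U'(\theta)=40\varrho\max\{-1,\min\{1,\theta-D-2\}\}$.

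Let $b_\pm=b_0\pm\tau\in[0,M]$ and $Z(b)=1+(e^b-1)w$. Always $0\le Z'/Z\le1$. For $\theta\ge D$ we have $b_\pm\ge M-8$, so

$$Z(b_\pm)\ge D^2,\qquad Z'(b_\pm)/Z(b_\pm)\ge1/2.\tag{14}$$

Place the data at mutual distance at least $R$, where $R$ is large. Data point $i$ has a hidden cell $s_i\in\{\pm1\}^d$ and a hidden sign $\sigma_i\in\{\pm1\}$. Define

$$f_\theta(z)=U(\theta)-\tfrac12\log\big(Z(b_+)Z(b_-)\big)+\sum_{i=1}^n\log\Big(1+(e^{b_{\sigma_i}}-1)\chi_{s_i}(z-x^{(i)})\Big).$$

The summands have disjoint supports, so (13) gives $G,L\le C\ell^C$. Also $f_0=0$.

The cells of other data points have a vanishing effect on $\mu_\theta^i$ as $R\to\infty$. Their contributions to its unnormalized density relative to $\gamma_i$, and the $\theta$-derivatives of these contributions, are bounded independently of $R$. They are supported at distance at least $R-\sqrt d(d+1)$ from $x^{(i)}$.

Therefore $F$, $F'$ and (12) converge, uniformly in $\theta$, $p$ and the hidden parameters, to the values obtained by deleting those cells. We compute the limits and then fix $R$ sufficiently large.

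*Step 2: stability.* Translate $x^{(i)}$ to the origin, and write $b=b_{\sigma_i}$ and $Z=Z(b)$. The limiting density is

$$\rho_\theta=\frac1Z+\Big(1-\frac1Z\Big)\frac{\chi_{s_i}}w.$$

Thus $\rho_\theta\ge1/Z$ and $|\partial_\theta\rho_\theta|\le(|b'|/Z)\,|\chi_{s_i}/w-1|$. Since $\mathbb E_\gamma[\chi_{s_i}^p]\le w$ and the cell lies in the ball of radius $\sqrt d(d+1)$, the speed (12) is at most

$$Cd^{3/2}w^{-1/q}\,|b'|\,Z^{1/q-1}\le Cd^{3/2}2^{d/q}\,|b'|\,Z^{-1/2}.$$

For $\theta\le D$, we have $|b'|\le CM/D$ and $Z\ge1$. For $\theta\ge D$, we have $|b'|\le1$ and $Z\ge D^2$. In both cases the speed is at most $C\ell^{5/2}\varrho\,2^{d/q}$. This proves (I).

*Step 3: stationary points reveal the average sign.* Let $\bar\sigma=\frac1n\sum_i\sigma_i$. The limiting objective is

$$F=U+\frac{\bar\sigma}2\log\frac{Z(b_+)}{Z(b_-)}.$$

Its initial gap is at most $40\varrho(D+2)+4<45$. By (14),

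$$F'=U'+\bar\sigma\,\tau'\,a(\theta)\qquad\text{with }a(\theta)\in[1/2,1].$$

If $\bar\sigma\ge12\varrho$, then $F'\ge6\varrho$ on $[D+2,\infty)$. If $\bar\sigma\le-12\varrho$, then $F'\le-6\varrho$ on $(-\infty,D+2]$. For large finite $R$, the gap is at most $50$, and these derivative bounds hold with $5\varrho$.

*Step 4: counting queries.* Draw the cells independently and uniformly. Under hypothesis $\pm$, draw the signs independently with mean $\pm20\varrho$. By Chebyshev's inequality, $\bar\sigma$ is within $8\varrho$ of its mean except with probability $1/64$.

Suppose an algorithm is $\varrho$-stationary on every member and uses at most $T$ expected queries. Its output satisfies $|F'(\widehat\theta)|<5\varrho$ except with probability $1/25$. Stop it after $T'=20T$ queries, which changes its outcome with probability at most $1/20$. By Step 3, comparing $\widehat\theta$ with $D+2$ identifies either hypothesis with probability at least $0.89$.

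Each query can be simulated by one question: “Is $s_i=s$, and if so, what is $\sigma_i$?” Samples at $\theta_0$ are Gaussian and carry no information. Let $Y$ be the number of distinct signs revealed.

The cells have the same law under both hypotheses, and each newly revealed sign contributes divergence at most $C\varrho^2$. By the chain rule, the divergence between the two transcript laws is at most $C\varrho^2\,\mathbb E_+Y$. Pinsker's inequality therefore gives $\mathbb E_+Y\ge c\varrho^{-2}$.

On the other hand, each of the first $2^{d-1}$ questions about a data point reveals a new sign with conditional probability at most $2^{1-d}$. At most $2^{1-d}T'$ data points receive more questions than that. Hence $\mathbb E_+Y\le4T'/2^d$, which proves (II). ∎

**Proof of Proposition 5.2.** Put the data point at the origin. Let $M=5d$ and $\chi=(e^{M\psi_0}-1)/(e^M-1)$. Choose a smooth convex $h$ with $h(u)=0$ for $u\le-1$ and $h(u)=u$ for $u\ge1$. For hidden $s\in\{\pm1\}^d$ and $\sigma\in\{\pm1\}$, define

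$$f_\theta(z)=h\Big(\sum_{j=1}^d\log\big(1+(e^{b(\theta)}-1)\chi(s_jz_j)\big)-a(\theta)\Big).$$

The smooth functions $b$ and $a$ change as follows and are otherwise constant.

- On $[0,1]$, $b$ rises from $0$ to $M$, while $a=-1$.
- On $[1,2]$, $a$ rises to $a_*=M(d-1)+2$.
- On $[2,4]$, $a=a_*+\sigma\tau(\theta)$, where $\tau$ is supported in $(2,4)$, $|\tau|\le1$, $\tau(3)=0$ and $\tau'(3)=1$.

We choose their first two derivatives to be polynomially bounded. Then $f_0$ is constant, and (13) gives $G,L,\Delta\le Cd^C$.

*Stability.* For $\theta\le1$, the measure $\mu_\theta$ is a product. Each factor has the mixture form in Step 2 of the preceding proof, with $w\ge0.4$. Lemma D.1 in one dimension bounds its $\mathcal W_2$ speed by $Cd|b'|$. The product therefore has speed at most $Cd^{3/2}|b'|$.

For $\theta\ge1$, the loss is $h(M\sum_j\psi_0(s_jz_j)-a)$. It is nonnegative and attains its maximum $Md-a\ge M-3$ on a set of Gaussian measure at least $3^{-d}$. With $Z=\mathbb E_\gamma[e^{f_\theta}]$, we obtain

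$$1/Z\le\rho_\theta\le3^d,\qquad 1/Z\le3^de^{3-M}.$$

Let $u(z)=1-h'(\cdot)\in[0,1]$, evaluated at the same argument as the loss. Wherever $u>0$ we have $f_\theta\le1$, so $\rho_\theta u\le e/Z$. Since $\partial_a\rho_\theta=\rho_\theta(u-\mathbb E_{\mu_\theta}[u])$, it follows that $|\partial_a\rho_\theta|\le e\,3^d/Z$. Lemma D.1 bounds the speed by

$$C\sqrt d\,3^dZ^{-1/2}|a'|\le C|a'|.$$

Hence the problem is $(2,Cd^C)$-stable.

*Hardness.* At $\theta=3$, we have $F'(3)=-\sigma(1-\mathbb E_{\mu_3}[u])$ and $\mathbb E_{\mu_3}[u]\le e/Z<1/4$. An estimate within $1/2$ therefore determines $\sigma$.

For $\theta\in[2,4]$, the loss vanishes outside the support of $\psi_s$. If $s$ and $\sigma$ are uniform, $T$ queries at $\theta=3$ hit this support with probability at most $T/2^d$, and otherwise reveal nothing about $\sigma$. The success probability is thus at most $\frac12+T/2^{d+1}$. Reaching $2/3$ requires $T\ge2^d/3$. ∎
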